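# A short proof of the worst-case bound for split deliveries in inventory routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main worst-case theorem of Dinh, Archetti, and Bertazzi on the inventory routing problem with the maximum level policy. Travel costs are assumed to satisfy the triangle inequality, and the fleet to have at least as many vehicles as there are customers. If no maximum inventory level exceeds the vehicle capacity, forbidding split deliveries at most doubles the optimal cost, and the factor 2 is best possible. If larger levels are allowed, no constant factor is valid. The original proof imports the factor 2 from the theory of split delivery vehicle routing. We obtain it directly, from one rule that moves whole customers between queues and one count showing that the rule stops.

**KEYWORDS**

inventory routing problems, maximum level, rounding, split deliveries, worst-case analysis

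## 1 | INTRODUCTION

In the inventory routing problem (IRP), a supplier chooses when to replenish its customers, how much to send, and which routes to use, so as to minimize holding and travel costs. See [1] for the basic model and [4] for a survey. A delivery is *split* when several vehicles serve the same customer in the same period. Dinh, Archetti, and Bertazzi [5, Theorem 1] determined how much can be lost by forbidding splits. Under the assumptions of Section 2, the worst-case ratio is 2 when no maximum inventory level exceeds the vehicle capacity, and it is unbounded otherwise.

Their upper bound applies, in each period, the theorem of Archetti, Savelsbergh, and Speranza [2] that forbidding splits at most doubles the cost of a vehicle routing problem. The difficulty lies in that theorem. To our knowledge, its existing proof has three stages. Quantities are first shifted around cycles of routes that share customers until no such cycle remains, following Dror and Trudeau [6]. The acyclic structure is then used to charge the split customers to distinct routes. Finally, these customers are served by direct trips.

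A related rounding problem arises in machine scheduling, and Lemma 1 below is a special case of the rounding theorem of Lenstra, Shmoys, and Tardos [10]. Their proof extracts a matching from the support of a vertex of a linear program. Shmoys and Tardos [11] instead sort the jobs, cut the machines into slots, and round a fractional matching. Closest to our approach is the preflow-push algorithm of Gairing et al. [7], which moves whole jobs under the control of height labels.

We claim no novelty for the lemma or for the factor 2. The contribution is a simpler proof:

- The upper bound follows from one queueing rule and one count. The proof never redistributes fractional quantities. It needs no cycle elimination, forest, matching theorem, linear programming, or labels, and it invokes no earlier result.
- The two worst-case constructions of [5] are reduced to a one-period family and a two-period, two-customer family. The latter works for every maximum level above the vehicle capacity, with only as many vehicles as customers.

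The ingredients of the rule are familiar elsewhere. Evicting the oldest item of a bin is used in cuckoo hashing [9], and trying destinations in cyclic order is the principle of rotor-routing [8]. Examining what moves infinitely often is a standard device for chip-firing games [3]. We are not aware of an earlier proof of the rounding lemma that combines them.

Section 2 describes the problem, and Section 3 states its constraints. Section 4 contains the proof, and Section 5 concludes.

## 2 | PROBLEM DESCRIPTION

We use the model of [5]. The supplier is node $0$, the customers form the set $N'=\{1,\dots,n\}$, and $N=N'\cup\{0\}$. The periods are $T=\{1,\dots,H\}$. In period $t$, the supplier receives $r_{0t}$ units and customer $i$ consumes $r_{it}$ units. Node $i$ has initial stock $I_i^0$ and unit holding cost $h_i$, and customer $i$ has maximum inventory level $U_i$. All data are nonnegative.

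The travel costs $c_{ij}$ are symmetric and satisfy the triangle inequality. The fleet $K$ consists of identical vehicles of capacity $Q>0$. In each period, a vehicle performs at most one route, which starts and ends at the supplier. The worst-case analysis of [5] is stated for $|K|=n$. We assume $|K|\ge n$ throughout, and our examples have $|K|=n$.

## 3 | MATHEMATICAL FORMULATIONS

Let $q_i^{tk}\ge0$ be the quantity that vehicle $k$ brings to customer $i$ in period $t$. It can be positive only if the route of that vehicle visits $i$. Write $d_i^t=\sum_{k\in K}q_i^{tk}$, and let $I_i^t$ be the stock of node $i$ at the end of period $t$. For every $t\in T$ we require

$$I_0^t=I_0^{t-1}+r_{0t}-\sum_{i\in N'}d_i^t\ge0, \tag{1}$$

$$I_i^t=I_i^{t-1}+d_i^t-r_{it}\ge0,\qquad i\in N', \tag{2}$$

$$d_i^t\le U_i-I_i^{t-1},\qquad i\in N', \tag{3}$$

$$\sum_{i\in N'}q_i^{tk}\le Q,\qquad k\in K. \tag{4}$$

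The cost of a solution is the inventory cost $\sum_{t\in T}\sum_{i\in N}h_iI_i^t$ plus the cost of all routes.

This is the maximum level problem with split deliveries, ML-SP. In the unsplit problem, ML-US, each customer is visited by at most one vehicle per period. The order-up-to level problems OU-SP and OU-US also require equality in (3) whenever $i$ is visited in period $t$. The optimal costs are denoted by $z^{\text{ML-SP}}$, $z^{\text{ML-US}}$, $z^{\text{OU-SP}}$, and $z^{\text{OU-US}}$.

## 4 | WORST-CASE ANALYSIS

We begin with a single period. The following lemma gives each customer entirely to one of the vehicles serving it, so that each vehicle is overloaded by at most one customer.

**Lemma 1.** *Let $C$ and $K$ be finite sets of customers and vehicles. Let $q_{ik}\ge0$ satisfy $\sum_{i\in C}q_{ik}\le Q$ for every $k\in K$, and call $d_i=\sum_{k\in K}q_{ik}$ the demand of $i$. Suppose that each set $K_i=\{k:q_{ik}>0\}$ is nonempty. Then the customers can be arranged in queues, one for each vehicle, so that each customer $i$ stands in the queue of a vehicle of $K_i$, and in each queue the customers behind the first have total demand at most $Q$.*

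*Proof.* Order each $K_i$ cyclically, and put each customer $i$ in the queue of any vehicle of $K_i$. Repeat the following move as long as possible.

> Choose a queue in which the customers behind the first have total demand greater than $Q$. Send its first customer $i$ to the back of the queue of the next vehicle of $K_i$ (the same queue if $|K_i|=1$).

If the process stops, we are done. Suppose it does not. Let $S\ne\emptyset$ be the set of customers that move infinitely often, and let $J=\bigcup_{i\in S}K_i$. Start watching at a time after which only customers of $S$ move.

Fix $k\in J$, and take $i\in S$ with $k\in K_i$. Since $i$ goes around $K_i$ forever, we see it join the back of queue $k$ and later leave from the front. When it leaves, all customers behind it have arrived after it, so they belong to $S$. By the rule, their total demand exceeds $Q$. From then on, *queue $k$ contains only customers of $S$ and has total demand greater than $Q$*, because only customers of $S$ arrive and every departure leaves more than $Q$ behind.

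Eventually this holds for all $k\in J$ at once. But the vehicles of $J$ deliver the whole demand of $S$, so

$$Q|J|<\sum_{i\in S}d_i=\sum_{k\in J}\sum_{i\in S}q_{ik}\le Q|J|,$$

a contradiction. ∎

We now prove Theorem 1 of [5]. The two examples simplify the constructions given there and rest on the same ideas: demands just above half a vehicle load, and stock that is expensive to hold at the supplier.

**Theorem 1.** *Assume that the travel costs satisfy the triangle inequality and that $|K|\ge n$.*

1. *If $U_i\le Q$ for all $i\in N'$ and ML-SP is feasible, then ML-US is feasible and $z^{\text{ML-US}}\le2z^{\text{ML-SP}}$.*
2. *The factor 2 in part 1 cannot be replaced by a smaller constant.*
3. *For any $U>Q$, the ratio $z^{\text{ML-US}}/z^{\text{ML-SP}}$ is unbounded over instances in which both problems are feasible and $U_i=U$ for all $i\in N'$.*

*Proof.* **Upper bound.** Take an optimal solution of ML-SP and a period $t$. By (3), $d_i^t\le U_i\le Q$ for every customer. By (4), Lemma 1 applies to the quantities $q_i^{tk}$ of the customers with $d_i^t>0$.

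Replace the route of each vehicle $k$ by two copies. One copy visits only the first customer of queue $k$, and the other visits only the remaining customers of that queue. Discard any copy that visits no customer, and deliver to each visited customer its full quantity $d_i^t$.

The first copy carries at most $Q$ because $d_i^t\le Q$, and the second does so by Lemma 1. Each copy is obtained from the route of $k$ by skipping customers, so it costs no more than that route. No customer lies on two new routes, so there are at most $n\le|K|$ of them.

Doing this in every period leaves all quantities $d_i^t$ unchanged. Hence (1)–(3) still hold and the inventory cost is the same, while the routing cost at most doubles.

**Tightness.** For a positive integer $m$, let $H=1$ and $n=|K|=Q=2m-1$. Every customer has $I_i^0=0$ and $U_i=r_{i1}=m\le Q$. The supplier has $I_0^0=nm$ and $r_{01}=0$, and all holding costs are zero. Let $c_{0i}=1$ and $c_{ij}=0$ for $i,j\in N'$, so that every route costs 2.

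Each customer must receive exactly $m$ units. Since $2m>Q$, an unsplit solution needs $n$ routes. With splits, the total quantity $nm=mQ$ fills exactly $m$ vehicles. Therefore

$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}=\frac{2m-1}{m}\to2\qquad\text{as }m\to\infty.$$

**Unboundedness.** Let $\delta=\min\{Q,U-Q\}>0$, $H=2$, $n=|K|=2$, and $U_1=U_2=U$, and let every edge cost 1. Both customers start empty and have zero holding cost. Customer 1 consumes $Q$ units in period 1 and $\delta$ units in period 2. Customer 2 consumes nothing. The supplier starts with $Q+\delta$ units, receives nothing, and has holding cost $h_0=M>0$. Thus all of its stock must go to customer 1.

With splits, two vehicles deliver all $Q+\delta\le U$ units in period 1, at total cost 4. Without splits, the deliveries must be $Q$ in period 1 and $\delta$ in period 2. This is feasible, and it leaves $\delta$ units at the supplier for one period. Therefore

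$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\ge\frac{4+M\delta}{4}\to\infty\qquad\text{as }M\to\infty.\qquad∎$$

The same argument covers the order-up-to level policy under the condition $U_i\le Q$, which is also used in the proof of [5, Theorem 2].

**Corollary 1.** *Assume the triangle inequality, $|K|\ge n$, and $U_i\le Q$ for all $i\in N'$. If OU-SP is feasible, then OU-US is feasible and $z^{\text{OU-US}}\le2z^{\text{OU-SP}}$. The factor 2 is best possible.*

*Proof.* Apply the construction of part 1 to an optimal solution of OU-SP. It preserves every $d_i^t$ and visits no additional customer in any period, so it preserves the required equalities in (3). In the instances of part 2, every feasible solution fills every customer to its maximum level, so the two policies coincide. ∎

## 5 | CONCLUSIONS

With metric travel costs, at least $n$ vehicles, and maximum inventory levels at most $Q$, any split solution can be made unsplit by driving each route at most twice, without changing any inventory level. A first-in first-out rule decides which customers each route keeps. The rule must stop, since otherwise the customers that keep moving would need more than their vehicles can carry. We have proved only that it terminates, which is all the theorem requires. Bounding the number of moves is a possible subject for further work.
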